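# Synapse efficiency for lossless storage diverges as $|\log c|/\log|\log c|$ in pruned and clipped Hebbian networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deleting the weak synapses of a Hebbian network is usually treated as adding noise. We ask when the deletion can be undone. We call storage lossless if the pruned network alone, with no cue and no limit on computation, determines all but a vanishing fraction of the stored bits, up to the order and signs of the patterns. We consider unbiased random patterns and clipped synapses, and let the number of neurons diverge before the connecting rate $c$ tends to zero. We prove that lossless storage then has synapse efficiency $(1+o(1))|\log c|/\log|\log c|$, and we find the exponent of the optimal error rate above this load. The same results hold for the bare wiring diagram of a network that keeps only its strong excitatory synapses.

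## I. INTRODUCTION

This paper determines how many patterns a strongly pruned associative memory can hold before pruning destroys an extensive amount of information.

Chechik et al. proposed that over-growth followed by deletion of weak synapses makes good use of a limited number of synapses [1]. Mimura, Kimoto and Okada quantified the gain [2]. By self-consistent signal-to-noise analysis (SCSNA), they found that the synapse efficiency, the capacity divided by the connecting rate $c$, grows as $(4/\pi)|\log c|$. Following Sompolinsky [3], they replace the pruned synapse by a linear synapse with independent noise.

Independent Gaussian noise destroys a positive fraction of the stored bits at every positive load. Pruning, however, is a deterministic function of the patterns. The surviving synapses might therefore determine the patterns, and with them the deleted synapses. The positions of the survivors carry about $|\log c|$ nats each [4], so counting suggests that this is possible up to an efficiency of order $|\log c|$.

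Several related problems have been studied. Goldt et al. reconstructed patterns from a noisy rectified Hebbian matrix, using a low-rank theory [5]. Camilli and Mézard [6] and Barbier et al. [7] treated extensively many patterns under Gaussian noise by methods of statistical physics. A pruned network is also a random geometric graph, whose dimension is the number $p$ of patterns. For $N$ Gaussian or spherical points, spectral methods estimate the inner products when $p$ is well below $Nc|\log c|$ [8,9]. Mao and Zhang proved by counting that consistent estimation fails at that scale, and raised the problem of other distributions [10]. Binary coordinates have been recovered in dimension $\log_2N$ [11]. Finally, reconstructing one neuron when all the others are known is a binary perceptron problem, which has a transition to perfect generalization [12,13]. None of these works locates a phase of vanishing error for a whole pruned network with $p$ proportional to $N$.

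We prove that this phase exists for unbiased patterns, clipped synapses and small $c$, and we find its boundary with the sharp constant as $c\to0$. The efficiency diverges, but it falls short of the counting estimate by a factor of order $\log|\log c|$. We also show that giving the survivors a bounded number of levels does not change the asymptote.

## II. MODEL

### A. Systematic deletion

Let $\xi$ be uniform on $\{\pm1\}^{N\times p}$, with $p=\lfloor\alpha N\rfloor$. Its columns are the patterns, and its row $\xi_i$ belongs to neuron $i$. For $i\ne j$, the synapses before and after pruning are

$$T_{ij}=\xi_i\cdot\xi_j/\sqrt p,\qquad A_{ij}=f(T_{ij}).$$

Unless stated otherwise, $f$ is one of

$$f_1(z)=\operatorname{sgn}(z)\,\mathbf 1\{|z|>t\},\qquad f_+(z)=\mathbf 1\{z>t\}.$$

The first is the clipped synapse of Ref. [2]. For the second, $A$ is only a wiring diagram.

Let $Dz$ be the standard Gaussian measure and $H(t)=\int_t^\infty Dz$. The connecting rate is $c=\int_{f\ne0}Dz$, and we write $L=|\log c|$. Let $J_r$ be the coefficients of $f$ in the orthonormal Hermite basis, and put $J=J_1$. For both functions and large $t$,

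$$\sum_rJ_r^2=c,\quad |J_2|\le tJ,\quad t\le\frac Jc\le t+\frac1t,\quad L=\frac{t^2}2+\log t+O(1).\tag{1}$$

We parametrize the load by $s$, and define a signal-to-noise ratio $\lambda$:

$$\alpha=\frac{cL}{s\log L},\qquad \lambda^2=\frac{J^2}{c\alpha}=(2+o_c(1))\,s\log L.\tag{2}$$

Here $o_c(1)$ refers to $c\to0$. The symbols $o(1)$ and $o_P(1)$ (in probability) refer to large networks at fixed $c$ and $\alpha$. Constants $C$ are absolute, and constants $C_\epsilon$ depend only on $\epsilon$.

### B. Lossless storage

The synapses do not record the order or the signs of the patterns. Let $d(\xi,\xi')$ be the fraction of unequal entries, minimized over signed permutations of the columns. The optimal error rate is

$$\mathcal E_N=\min_{\tilde\xi}\mathbb E\,d(\xi,\tilde\xi(A)),$$

where $\tilde\xi$ ranges over all estimators. The lossless capacity and its synapse efficiency are

$$\alpha_*=\sup\{\alpha:\mathcal E_N\to0\},\qquad S_*=\alpha_*/c.$$

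One cannot in general ask for every bit. Suppose that $p$ is odd and that the largest Hamming distance giving $T_{ij}>t$ is even. Appending the product of all patterns as a new column rounds every distance up to an even number, and $A$ depends only on these rounded distances. That product can then replace any one pattern without changing $A$.

## III. RESULTS

**Theorem.** *Let $f=f_1$ or $f_+$, and $0<\epsilon\le1/2$. There is $c_0(\epsilon)>0$ such that the following hold for every fixed $c\le c_0(\epsilon)$, as $N\to\infty$.*

*(a) If $s\ge1+\epsilon$, then $\mathcal E_N\to0$.*

*(b) If $0<s\le1-\epsilon$, then $L^{-s-\epsilon}\le\liminf\mathcal E_N\le\limsup\mathcal E_N\le L^{-s+\epsilon}$.*

*Consequently,*

$$S_*=(1+o_c(1))\,\frac{|\log c|}{\log|\log c|}.\tag{3}$$

We prove the lower bound on the error first, and then construct two read-outs. The supporting estimates are derived in the appendices.

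### A. Information lost by deletion

In this bound, $f$ may be any step function with finitely many steps, each of positive length. For standard Gaussian $z$, let $I$ be the entropy of $f(z)$, and set

$$g(a)=\mathbb E[z\mid f(z)=a],\qquad \rho^2=\mathbb E\,g(f(z))^2.$$

Let $h$ be the binary entropy in nats.

**Proposition** (Appendix A). *We have $I\ge\rho^2/2$, and for every $\alpha>0$,*

$$\liminf_{N\to\infty}h(\mathcal E_N)\ge H\!\left(\frac{\rho}{\sqrt\alpha}\right)\log2-\frac{I-\rho^2/2}{\alpha}.\tag{4}$$

The first term reflects the errors left by the linear signal. The second is the information available to repair them.

For $f_1$ we have $\rho^2=J^2/c$, and for $f_+$ we have $\rho^2=J^2/[c(1-c)]$. In both cases $I\le c(L+2)$, so Eq. (1) gives $I-\rho^2/2\le Cc\log L$. Thus only $O(\log L)$ of the $L$ nats in a surviving synapse are available for repair.

Uniformly in $s\le1-\epsilon$, the first term of Eq. (4) is $L^{-s+o_c(1)}$, and the second is at most $C(\log L)^2/L$. Their difference exceeds $h(L^{-s-\epsilon})$ for small $c$. This proves the lower bound in (b).

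### B. Adding a neuron to a replica

The upper bound in (b) is trivial for $s<\epsilon$. From now on $s\ge\epsilon$, and $c$ is small in terms of $\epsilon$. By Eq. (2), $\alpha$ and $1/\lambda$ are then uniformly small.

Let $Y$ be the pattern matrix of a network of $n$ neurons. A *replica* $\hat Y$ is drawn uniformly from all pattern matrices with the same pruned synapses. It is a posterior sample, so it is itself uniform on $\{\pm1\}^{n\times p}$. Define

$$\delta=\inf\{b:\ \mathbb P[d(Y,\hat Y)>b]\to0\text{ whenever }n\to\infty,\ p/n\to\alpha\}.$$

A replica is a randomized estimator, so $\limsup\mathcal E_N\le\delta$. We will derive self-consistent inequalities for $\delta$.

**Lemma 1** (Appendix B). *Let $\eta=C(\lambda^{-1}+\sqrt\alpha)^{1/2}$. After a suitable signed permutation of the columns of $Y$, let $d_\mu$ be the fraction of entries in which column $\mu$ of $Y$ differs from that of $\hat Y$. Then $d_\mu\le\eta$ for all but $o_P(p)$ columns, and $\bar d=p^{-1}\sum_\mu d_\mu\le\delta+o_P(1)$.*

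Now add a neuron with an independent row $x\in\{\pm1\}^p$ and synapses $a=f(Yx/\sqrt p)$. Apply the signed permutation of Lemma 1 to both $Y$ and $x$. This leaves $a$ unchanged, and $x$ remains uniform and independent of $(Y,\hat Y)$. We write $\mathbb E_x$ for the average over $x$ alone.

**Lemma 2** (Appendix B). *Suppose that a rule estimates $x$ from $(\hat Y,a)$, and that the $\mathbb E_x$-average of its fraction of errors is at most $b+o_P(1)$ whenever $p/n\to\alpha$. Then $\delta\le2b$.*

We use two fields,

$$V=\frac{\sqrt p}{nJ}\hat Y^{\top}\big[f(Yx/\sqrt p)-J_0\mathbf 1\big],\qquad U=\frac{\sqrt p}{nJ}\hat Y^{\top}\big[f(\hat Yx/\sqrt p)-J_0\mathbf 1\big].$$

The field $V$ can be computed from $(\hat Y,a)$. The field $U$ is the value it would take if the replica were correct. Separating the linear part $Jz$ of $f$ defines noise terms $\zeta$ and $\zeta'$:

$$V=x+Mx+\zeta,\qquad V-U=M'x+\zeta',\tag{5}$$

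where $M=\hat Y^\top Y/n-\mathrm{Id}$ and $M'=\hat Y^\top(Y-\hat Y)/n$. We measure the tail of a random vector $w$ by

$$\mathcal T_\ell(w)=\frac1p\sum_\mu\mathbb E_x(|w_\mu|-\ell)_+.$$

**Lemma 3** (Appendix C). *Let $v=C(\sqrt{L\delta}+L\delta)$. For each fixed $\ell>0$, up to terms $o_P(1)$,*

$$\mathcal T_\ell(Mx)\le C\eta(\alpha+\delta)/\ell^3,\qquad \mathcal T_\ell(\zeta)\le e^{-\ell^2\lambda^2/2},$$

$$\mathcal T_\ell(M'x)\le C\eta\delta/\ell^3,\qquad \mathcal T_\ell(\zeta')\le\sqrt v\,e^{-\ell^2/(2v)}.$$

*The last bound is read as zero if $v=0$.*

### C. Linear read-out

Estimate $x$ by $\operatorname{sgn}V$, and put $\ell=\epsilon/20$. An error at $\mu$ requires $|(Mx)_\mu|+|\zeta_\mu|\ge1$. The mean error fraction is therefore at most

$$\ell^{-1}\big[\mathcal T_\ell(Mx)+\mathcal T_{1-2\ell}(\zeta)\big].$$

Lemmas 2 and 3 give

$$\delta\le C_\epsilon\eta(\alpha+\delta)+C_\epsilon e^{-(1-\epsilon/5)\lambda^2/2}.$$

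For small $c$ we have $C_\epsilon\eta\le1/2$, and Eq. (2) yields

$$\delta\le\alpha+L^{-(1-\epsilon/4)s}.$$

Since $\alpha\le Le^{-L}/\epsilon$, this proves the upper bound in (b). It also gives

$$L\delta\le L^{-\epsilon/2}\qquad(s\ge1+\epsilon).\tag{6}$$

### D. Removal of the remaining errors

By Eq. (6), $V$ and $U$ contain nearly the same noise. We exploit this with the matching loss of the monotone function $f$ [14]. Put

$$\psi(y)=\int_0^y(f-J_0),\qquad \Psi(z)=\frac p{nJ}\sum_{j=1}^n\psi(\hat y_j\cdot z/\sqrt p),$$

where $\hat y_j$ is row $j$ of $\hat Y$. Estimate $x$ by a minimizer $z$ of $\Psi(z)-V\cdot z$ over $\{\pm1\}^p$. This minimizer satisfies

$$D(z):=\Psi(z)-\Psi(x)-U\cdot(z-x)\le(V-U)\cdot(z-x).\tag{7}$$

**Lemma 4** (Appendix D). *There is $\kappa=\kappa(\epsilon)>0$ with the following property for $s\ge1+\epsilon$ and small $c$. For each fixed $q_0>0$, with probability tending to one, $D(z)\ge8\kappa qp$ for every $z$ that differs from $x$ in $qp\ge q_0p$ places.*

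By Eq. (5), the right side of Eq. (7) is at most

$$4\kappa qp+2\sum_\mu\big[(|(M'x)_\mu|-\kappa)_++(|\zeta'_\mu|-\kappa)_+\big].$$

By Markov's inequality, the event of Lemma 4 fails with conditional probability $o_P(1)$ given $(Y,\hat Y)$. Hence the error fraction $q$ of the minimizer obeys

$$\mathbb E_x\,q\le q_0+\frac{\mathcal T_\kappa(M'x)+\mathcal T_\kappa(\zeta')}{2\kappa}+o_P(1).$$

Apply Lemmas 2 and 3, and let $q_0\to0$. By Eq. (6), $v\le C\sqrt{L\delta}$. Since $e^{-\kappa^2/(2v)}$ vanishes faster than any power of $v$,

$$\delta\le C_\epsilon\eta\delta+C_\epsilon(L\delta)^{2+2/\epsilon}\le C_\epsilon\big(\eta+L^{-\epsilon/2}\big)\,\delta.$$

The last step uses Eq. (6) again. The coefficient is less than one for small $c$, so $\delta=0$. This proves (a). ∎

In this phase the deleted synapses are restored as well. Let $\hat T$ be the unpruned matrix of a replica $\hat\xi$. With probability tending to one, $\|\xi\|^2,\|\hat\xi\|^2\le2N$, and then

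$$N^{-2}\sum_{i\ne j}(T_{ij}-\hat T_{ij})^2\le32\,d(\xi,\hat\xi)=o_P(1).$$

## IV. LOSSLESS STORAGE UNDER LIMITED SYNAPTIC PRECISION

Minimal value deletion and compressed deletion [1,2] give graded weights to the survivors. We now ask whether finitely many grades help.

Let $f$ be a step function with connecting rate $c$ and $B$ nonzero values. Then $I\le c(L+1+\log B)$. Put $\omega=1-\rho^2/(2I)$ and $y=I/\alpha$. If $\mathcal E_N\to0$, Eq. (4) implies $H(\sqrt{2y})\log2\le\omega y$. Therefore, whenever $\omega\to0$ as $c\to0$,

$$\alpha_*\le(1+o_c(1))\,\frac I{\log(1/\omega)}.\tag{8}$$

This has two consequences.

First, suppose that $\operatorname{sgn}f=f_1$ and $\log B\le L^{o_c(1)}$. This covers both graded deletions after sign-preserving quantization. Then $\rho^2\ge ct^2$, so $\omega\le L^{-1+o_c(1)}$, and Eq. (8) gives the upper bound in Eq. (3). The lower bound follows by discarding the grades. Thus Eq. (3) holds unchanged.

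Second, the asymptote $(4/\pi)L$ of Ref. [2] corresponds to $J^2/\tilde J^2\sim2cL$, where $\tilde J^2=\int Dz\,f^2$. The Cauchy–Schwarz inequality gives $\rho^2\ge J^2/\tilde J^2$. Hence any family of step functions that attains this value with $\log B=o_c(1)L$ has $\omega\to0$, and so $S_*/L\to0$.

**Table I.** Asymptotes of the synapse efficiency for unbiased patterns.

| Type of synapse | Recall (SCSNA [2]) | Lossless storage |
|---|---|---|
| clipped | $(4/\pi)L$ | $L/\log L$ |
| minimal value deletion | $(4/\pi)L$ | $L/\log L$ (quantized) |
| compressed deletion | $(2/\pi)L$ | $L/\log L$ (quantized) |
| wiring diagram $f_+$ | not treated | $L/\log L$ |
| Gaussian-noise equivalent of clipped | $(4/\pi)L$ | $0$ (Appendix A) |

## V. CONCLUSION

For unbiased patterns and clipped synapses, strong pruning can be undone up to a synapse efficiency asymptotic to $|\log c|/\log|\log c|$. Above this load, the optimal error rate is $L^{-s+o_c(1)}$, as the picture of pruning as noise would suggest. Below it, that picture fails and the limiting error rate is exactly zero.

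Our estimator uses posterior samples and exhaustive minimization, and we do not know whether an efficient algorithm reaches the same threshold. Biased patterns and rates $c$ that vanish with $N$ are not covered. For unquantized graded synapses, only the lower bound on $S_*$ applies.

## APPENDIX A: ENTROPY BOUND

Write $\mathrm{Ent}$ for entropy. The matrix $\xi$ is specified by the optimal estimate, a signed permutation, and the positions of the errors. Hence

$$\mathrm{Ent}(\xi\mid A)\le Np\,h(\mathcal E_N)+\log(2^pp!).\tag{A1}$$

Let $x$ be one row of $\xi$, let $Y$ contain the other $n=N-1$ rows $y_j$, and put $T_j=x\cdot y_j/\sqrt p$ and $a_j=f(T_j)$. The chain rule and further conditioning give

$$\mathrm{Ent}(\xi\mid A)\ge N\,\mathrm{Ent}(x\mid Y,a).\tag{A2}$$

The vector $a$ is independent of $x$. With $g_j=g(a_j)$, compare the true law $P(Y\mid x,a)$ with

$$Q(Y\mid x,a)=\prod_{j,\mu}\frac{\exp(g_jx^\mu y_j^\mu/\sqrt p)}{2\cosh(g_j/\sqrt p)}.$$

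Let $Q(Y\mid a)$ be its average over uniform $x$, and put $\phi^\mu=\sum_jg_jy_j^\mu/\sqrt p$. Then

$$\frac{Q(Y\mid x,a)}{Q(Y\mid a)}=\prod_\mu\frac2{1+e^{-2x^\mu\phi^\mu}}.$$

Since relative entropy is nonnegative,

$$\begin{aligned}\mathrm{Ent}(x\mid Y,a)&\ge p\log2-\mathbb E\log\frac{P(Y\mid x,a)}{Q(Y\mid a)}\\&=\sum_\mu\mathbb E\log(1+e^{-2x^\mu\phi^\mu})-\mathbb E\log\frac{P(Y\mid x,a)}{Q(Y\mid x,a)}.\end{aligned}$$

Under $P(\cdot\mid x,a)$, the rows are independent and uniform on the sets $\{f(T_j)=a_j\}$. The last expectation therefore equals

$$n\big[\mathrm{Ent}(a_1)-\mathbb E\,g_1T_1+p\,\mathbb E\log\cosh(g_1/\sqrt p)\big]=n\big[I-\rho^2/2+o(1)\big].$$

In particular, $I\ge\rho^2/2$.

The variable $x^\mu\phi^\mu$ is a sum of independent terms of size $O(p^{-1/2})$. By symmetry among the coordinates, its mean is $(n/p)\mathbb E\,g_1T_1\to\rho^2/\alpha$. Its variance has the same limit. The central limit theorem gives $\mathbb P[x^\mu\phi^\mu\le0]\ge H(\rho/\sqrt\alpha)-o(1)$. On this event the logarithm is at least $\log2$, so Eqs. (A1) and (A2) give Eq. (4). ∎

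For linear synapses with independent Gaussian noise, condition on all bits but one. That bit is seen through a Gaussian channel of bounded signal-to-noise ratio, so its conditional entropy is bounded below. The chain rule and Eq. (A1) then give $\liminf\mathcal E_N>0$ for every $\alpha>0$.

## APPENDIX B: MATCHING OF REPLICAS

### 1. Typical pattern matrices

A uniform $Y$, and hence also $\hat Y$, has each of the following properties with probability tending to one. All four are invariant under signed permutations of the columns.

**(P1)** $\|Y^\top Y/n-\mathrm{Id}\|\le3\sqrt\alpha$, by the Bai–Yin theorem [15]. In particular $\|Y\|^2\le2n$, and distinct columns have overlap at most $3\sqrt\alpha$ in absolute value.

**(P2)** Distinct rows satisfy $|y_j\cdot y_k|\le p^{2/3}$, by Hoeffding's inequality.

**(P3)** For all unit vectors $u$, $\|Yu\|_1/n\le\mathbb E_x|x\cdot u|+3\sqrt\alpha$. Indeed, symmetrization and contraction bound the expected supremum of the difference by $2\sqrt{p/n}$. This supremum is a convex $n^{-1/2}$-Lipschitz function of $Y$, so it concentrates [16].

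**(P4)** Let $P$ be a fixed polynomial orthogonal to $1$ and $z$ in $L^2(Dz)$. Let $P(T)$ have entries $P(T_{jk})$ off the diagonal and zero on it. Then $\|P(T)\|\le\frac52\sqrt n\,\|P\|_{L^2}$. Indeed, $\|P(T)\|/\sqrt n\to2\|P\|_{L^2}$ by Theorem 1.7 of Fan and Montanari [17], whose rank-two correction vanishes for $\pm1$ entries.

### 2. Proof of Lemma 1

Let $W=f-J_0-Jz$. Let $P_R$ be its Hermite expansion through degree $R$, and put $\gamma_R=\|W-P_R\|_{L^2}$. Then $\|P_R\|_{L^2}^2\le c$ and $\gamma_R\to0$.

The two networks have the same pruned synapses, so $J(\hat T_{jk}-T_{jk})=W(T_{jk})-W(\hat T_{jk})$ for $j\ne k$. Splitting $W$ into $P_R$ and the remainder gives

$$(\hat Y\hat Y^\top-YY^\top)/n=B_1+B_2.$$

By (P4), $\|B_1\|\le5/\lambda$. By the central limit theorem, $\mathbb E\|B_2\|_F^2\le4p(\gamma_R^2+o(1))/J^2$.

Since $\|B_2\hat Y\|_F^2\le2n\|B_2\|_F^2$, at most $2\lambda^2\|B_2\|_F^2$ columns $w$ of $\hat Y$ have $\|B_2w\|>\sqrt n/\lambda$. By (P1), every column satisfies $\|\hat Y\hat Y^\top w/n-w\|\le5\sqrt{\alpha n}$. Letting $R\to\infty$, all but $o_P(p)$ columns lie within $\theta\sqrt n$ of the range of $Y$, where $\theta=6/\lambda+5\sqrt\alpha$.

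Take such a column $w$. By (P1), there is a unit vector $u$ with $\|w-Yu\|\le C\theta\sqrt n$. Put $X=x\cdot u$. By (P3), $\mathbb E|X|\ge1-C\theta$, and so $\mathbb E(|X|-1)^2\le C\theta$. The Cauchy–Schwarz and Khintchine inequalities give

$$2\Big(1-\sum_\nu u_\nu^4\Big)=\mathbb E(X^2-1)^2\le C\sqrt\theta.$$

Hence some $u_\nu^2\ge1-C\sqrt\theta$. (This is a weak form of the Friedgut–Kalai–Naor theorem [18].) It follows that $w$ differs from $\pm$ column $\nu$ of $Y$ in a fraction at most $C\sqrt\theta\le\eta$ of its entries.

By (P1), distinct columns $w$ receive distinct indices $\nu$, and each receives its nearest signed column. Extend this assignment arbitrarily to a signed permutation. Then $\bar d\le d(Y,\hat Y)+o_P(1)\le\delta+o_P(1)$. ∎

### 3. Proof of Lemma 2

Take a network $\xi$ with $p/N\to\alpha$, and draw a replica $Z$. Divide the neurons into groups of size of order $\sqrt N$.

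For each group, let $Y$ consist of the remaining rows, and draw $\hat Y$ using only the synapses among those rows. Apply the given rule to every neuron of the group. Given $(Y,\hat Y)$, their error fractions are independent and lie in $[0,1]$. Their average is therefore at most $b+o_P(1)$.

It remains to give all groups the same labels. Identify a column of $\hat Y$ with a signed column of $Z$ if they differ on at most a fraction $3\eta$ of their common rows. By (P1), this is a partial matching. Relabel the estimates accordingly, and fill unmatched coordinates arbitrarily. By Lemma 1, all but $o_P(p)$ true patterns are $\eta$-close to a signed column of each replica, and those two columns are matched.

Thus, once $\xi$ is aligned with $Z$, each group has error at most $b+o_P(1)$. The expected excess over $b$ tends to zero uniformly over the groups, because the hypothesis holds along every sequence of sizes. Averaging gives a randomized function $\tilde\xi$ of $A$ with $d(\xi,\tilde\xi)\le b+o_P(1)$.

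For a fresh replica $\hat\xi$, the pairs $(\hat\xi,\tilde\xi)$ and $(\xi,\tilde\xi)$ have the same law (the Nishimori identity). The triangle inequality gives $d(\xi,\hat\xi)\le2b+o_P(1)$. ∎

## APPENDIX C: NOISE IN THE FIELDS

It suffices to prove Lemma 3 along deterministic sequences $(Y,\hat Y)$ that satisfy (P1), (P2), (P4) for $z^2-1$, and the conclusion of Lemma 1.

### 1. Linear terms

Let $y^\mu$ and $\hat y^\mu$ denote columns. Row $\mu$ of $M$ is

$$(Y^\top Y/n-\mathrm{Id})\mathbf e_\mu+Y^\top(\hat y^\mu-y^\mu)/n,$$

whose squared norm is at most $C(\alpha+d_\mu)$. The same bound holds for the rows of $M'=M-(\hat Y^\top\hat Y/n-\mathrm{Id})$. It is at most $C\eta$ for all but $o(p)$ rows, and at most $C$ for the rest. Moreover, $\|M'\|_F^2\le8\bar dp$.

A Rademacher sum $X$ of variance $\sigma^2$ satisfies $\mathbb E(|X|-\ell)_+\le\mathbb EX^4/\ell^3\le3\sigma^4/\ell^3$. Summing over the rows proves the bounds for $Mx$ and $M'x$.

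### 2. Gaussian limit of the nonlinear terms

Put $u_j=y_j/\sqrt p$ and $\hat u_j=\hat y_j/\sqrt p$. The sum of $\prod_{i=1}^ru_j^{\nu_i}x^{\nu_i}$ over ordered distinct indices is a polynomial $\pi_r(u_j\cdot x)$. These polynomials obey

$$z\pi_r=\pi_{r+1}+r\big(1-(r-1)/p\big)\pi_{r-1},$$

so they converge to the monic Hermite polynomials.

Replace $W$ by $\sum_{r=2}^RJ_r\pi_r/\sqrt{r!}$. Since $\|\hat Y\|^2\le2n$, this changes $\mathcal T_\ell(\zeta)$ and $\mathcal T_\ell(\zeta')$ by at most $C\gamma_R/J+o(1)$. We may therefore fix $R$, provided our limiting bounds do not depend on it.

Fix $\mu$, put $b_j=\hat y_j^\mu$, and define

$$K_r=n^{-1/2}\sum_jb_ju_j^{\otimes r},\qquad \hat K_r=n^{-1/2}\sum_jb_j\hat u_j^{\otimes r}.$$

A superscript $\circ$ sets entries with a repeated index to zero. After the replacement,

$$\zeta_\mu=\frac{\sqrt{p/n}}J\sum_{r=2}^R\frac{J_r}{\sqrt{r!}}\langle K_r^\circ,x^{\otimes r}\rangle,\qquad \operatorname{Var}\zeta_\mu=\frac p{nJ^2}\sum_{r=2}^RJ_r^2\|K_r^\circ\|_F^2.\tag{C1}$$

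The same formulas hold for $\zeta'_\mu$, with $K_r-\hat K_r$ in place of $K_r$.

We use Theorem 1.2 and Proposition 1.6 of Nourdin, Peccati and Reinert [19]. Consider finitely many homogeneous Rademacher sums of distinct degrees $r\ge2$, with convergent variances and with symmetric kernels that vanish on diagonals. Suppose that every flattening $F$ of each kernel into a $p^i\times p^{r-i}$ matrix, $0<i<r$, has $\|FF^\top\|_F\to0$. Then the sums converge jointly to independent centered Gaussians. Sums whose variance tends to zero may be dropped.

By Schur's inequality for Hadamard products, the Gram matrix of the vectors $u_j^{\otimes i}$ has norm at most $2n/p$ for every $i\ge1$. Hence $\|K_r\|_F=O(1)$, and every flattening of $K_r$ has operator norm $O(n^{-1/2})$. For $r\ge3$,

$$\|K_r-K_r^\circ\|_F^2\le\binom r2\|K_{r-2}\|_F^2/p\to0.$$

For $r=2$, the deleted diagonal has operator norm at most $\sqrt n/p$. The same bounds hold for $\hat K_r$. Since $\|FF^\top\|_F\le\|F\|\|F\|_F$, the criterion applies.

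Thus all subsequential limits of $\zeta_\mu$ and $\zeta'_\mu$ are centered Gaussians, along any choice of indices $\mu$. A centered Gaussian $G$ of variance at most $v$ satisfies $\mathbb E(|G|-\ell)_+\le\sqrt v\,e^{-\ell^2/(2v)}$. Bounded variances give uniform integrability, so it remains only to bound the variances uniformly in $\mu$.

### 3. Variances

Uniformly over unit vectors $w$,

$$\sum_k|w\cdot u_k|^3\le1+o(1).\tag{C2}$$

To see this, note that $\sum_k(w\cdot u_k)^2\le2n/p$. The terms with $|w\cdot u_k|\le p^{-1/10}$ therefore contribute $o(1)$. There are $O(p^{1/5})$ other terms, and by (P2) their vectors have a Gram matrix of norm $1+o(1)$. This proves Eq. (C2), which also holds for the $\hat u_k$.

Taking $w=u_j$ gives $\|K_r\|_F^2\le1+o(1)$ for $r\ge3$. For $r=2$, (P4) gives

$$\|K_2^\circ\|_F^2=\frac1n\sum_{j,k}b_jb_k\big[(u_j\cdot u_k)^2-1/p\big]\le1+o(1).$$

By Eqs. (1) and (C1), $\operatorname{Var}\zeta_\mu\le\lambda^{-2}+o(1)$. As $\lambda\ge1$, this proves the bound for $\zeta$.

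For $\zeta'$, write $m_j=u_j\cdot\hat u_j=1-2q_j$, so that the $q_j$ have mean $\bar d$. For $r\ge3$, Eq. (C2) gives

$$\sum_kb_jb_k(u_j\cdot\hat u_k)^r\ge m_j^r-(1-|m_j|^r)-o(1).$$

Consequently,

$$\|K_r-\hat K_r\|_F^2\le\frac4n\sum_j(1-m_j^r)+o(1).$$

For $r=2$, (P1) directly gives $\|K_2-\hat K_2\|_F^2\le32\bar d\,n/p$.

Let $G,G'$ be standard Gaussians of correlation $m=1-2q$. Differentiating the bivariate Gaussian distribution function in $m$ shows that

$$\mathbb P[\mathbf 1_{G>t}\ne\mathbf 1_{G'>t}]=\frac1\pi\int_0^{\arccos m}e^{-t^2/(1+\cos\vartheta)}d\vartheta\le\sqrt q\,e^{-t^2/2}.$$

Since $e^{-t^2/2}\le CJ$,

$$\sum_rJ_r^2(1-m^r)=\tfrac12\mathbb E[f(G)-f(G')]^2\le CJ\sqrt q.$$

Equation (C1), Jensen's inequality and $\alpha/J=J/(c\lambda^2)\le C\sqrt L$ now give

$$\operatorname{Var}\zeta'_\mu\le32t^2\bar d+C(\alpha/J)\sqrt{\bar d}+o(1)\le C(L\delta+\sqrt{L\delta})+o(1).\qquad∎$$

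## APPENDIX D: GROWTH OF THE LOSS

Condition on $x$. The rows of $\hat Y$ remain independent and uniform. Fix $z$ at distance $qp$ from $x$, and put $T_j=\hat u_j\cdot x$ and $T_j'=\hat u_j\cdot z$.

The set $\Lambda=\{j:f(T_j)\ne0\}$ does not depend on $z$. With probability tending to one, its size is $k=(c+o(1))n$. We condition on such a set. Since $f$ is nondecreasing,

$$D(z)=\frac p{nJ}\sum_j\int_{T_j}^{T_j'}[f(y)-f(T_j)]\,dy\ge\frac p{nJt}\sum_{j\in\Lambda}X_j,\tag{D1}$$

where $X_j=t\,(t-\operatorname{sgn}(T_j)T_j')_+$.

The $X_j$, $j\in\Lambda$, are independent and identically distributed. By the central limit theorem, their law approaches that of $X=t(t-G')_+$ conditioned on $G>t$. Here

$$G'=(1-2q)G+2\sqrt{q(1-q)}\,Z,$$

with $G,Z$ independent standard Gaussians. By compactness, the approximations used below are uniform in $q\in[q_0,1]$.

Put $w=qt^2/2$. There are at most $e^{pq\log(e/q)}$ points at distance $qp$. Since $p/k\to L/(s\log L)$ and $1/s\le1-2\epsilon/3$, this count is at most $e^{k\Sigma}$ for small $c$ and large $n$, where

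$$\Sigma=(1-0.6\epsilon)\,w\left[1+\frac{\log(e/w)}{\log L}\right].$$

Fix an absolute $w_0\in(0,1)$ such that $w[1+\log(e/w)]\le\sqrt w/256$ for all $w\le w_0$.

### 1. The case $w\le w_0$

The Gaussian hazard rate beyond $t$ is at least $t$, so

$$\mathbb P[G\le t+\sqrt w/t\mid G>t]\ge1-e^{-\sqrt w}\ge\sqrt w/2.$$

If also $Z\le-1$, then $G'\le G-2\sqrt w/t$, because $q\le1/2$. In that case $X\ge\sqrt w$. Thus $\mathbb P[X_j\ge\sqrt w]\ge\sqrt w/16$ for large $p$.

The binomial Chernoff bound gives $\sum X_j\ge kw/32$, except with probability $e^{-k\sqrt w/128}$. The union over all $z$ at this distance has probability at most $e^{-k\sqrt w/256}$.

### 2. The case $w\ge w_0$

Here $\Sigma\le(1-\epsilon/2)w$ for small $c$. The average $\bar G=(G+G')/2$ has variance $1-q$, and $X\ge2t(t-\bar G)_+$ on $\{G>t\}$.

Since $H(y)e^{y^2/2}$ is decreasing, $\mathbb P[\bar G>y]\le H(y)e^{-qy^2/2}$ for $y\ge0$. The hazard rate on $[0,t]$ is at most $2t$, so

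$$\mathbb P[\bar G>t-\sigma]\le H(t)\,e^{-w+3t\sigma}\qquad(0\le\sigma\le t).$$

For $\sigma>t$ the right side exceeds one, so the bound holds for all $\sigma\ge0$. Let $\tau$ be an independent exponential variable of mean one. For $\beta>3/2$,

$$\mathbb E[e^{-\beta X}\mid G>t]\le\frac{\mathbb P[\bar G>t-\tau/(2\beta t)]}{H(t)}\le\frac{e^{-w}}{1-3/(2\beta)}.$$

Choose $\beta=\beta(\epsilon)$ so that the last denominator is at least $e^{-\epsilon w_0/8}$, and set $\kappa'=\min\{1/32,\ \epsilon/(8\beta)\}$. By Markov's inequality, the probability that some $z$ at this distance has $\sum X_j<\kappa'wk$ is at most

$$\exp\{k[\Sigma-w+\epsilon w/4+o(1)]\}\le\exp\{-k[\epsilon w/4-o(1)]\}.$$

### 3. Union over distances

In both cases $w\ge q_0t^2/2$, so the failure probabilities are exponentially small in $n$. There are at most $p$ distances. With probability tending to one, Eqs. (D1) and (1) therefore give

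$$D(z)\ge\frac{\kappa'}2\,\frac{kt}{nJ}\,qp\ge\frac{\kappa'}4\,qp$$

for all $z$ with $q\ge q_0$. This is Lemma 4 with $\kappa=\kappa'/32$. ∎
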